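# Optimal Foraging of Slowly Diffusing Resources: A Sharp Threshold Between Systematic and Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ agents of speed $v$ that patrol a bounded convex planar environment with sensors of radius $r$. Targets appear as a Poisson process with a positive continuous density, move as reflected Brownian motions of diffusivity $D$, and are removed when detected. For motionless targets, the least mean waiting time $T_0$ is given by the square-root law of Enright and Frazzoli, and random search takes twice as long. We determine how much target motion destroys this advantage, in the limit $r\to0$ with $D/(vr)\to0$ and the other data fixed. The optimal waiting time is asymptotic to $T_0$ if and only if $D\log^2(1/r)/(mvr)\to0$. It is asymptotic to $2T_0$ if and only if this quantity tends to infinity. In the second case no policy improves on random search to leading order, although a typical target moves a vanishing distance before it is found. For one uniformly placed target and the time budget of one exhaustive sweep, we determine the crossover up to constant factors. We also show that sweeps with long lanes fail far below the threshold, and that dividing the environment among the agents can cost a factor arbitrarily close to two.

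## I. Introduction

Robots used for surveillance, environmental monitoring and rescue must repeatedly search a region much larger than their sensor footprints. A basic design question is whether a carefully planned sweep does better than random motion. Koopman [2] described the two extremes. After sweeping $w$ times the area of a region, an exhaustive search misses a motionless target with probability $(1-w)_+$, and a random search misses it with probability $e^{-w}$. The mean detection times differ by a factor of two.

Enright and Frazzoli [1], extending [3], studied the persistent version of this problem as a Dynamic Traveling Repairman Problem (DTRP) [4] with limited sensing. For small sensors, their optimal policy revisits each point at regular intervals, with frequency proportional to the square root of the target density. The regularity is what gains the factor of two. It relies on targets staying where they appear, so that a swept region remains clear of old targets. We ask how slowly the targets must move for some policy to retain this gain.

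Much of the theory of search for moving targets takes exponential detection as an assumption and then optimizes the allocation of effort [5], [6]. For prescribed searcher motions, detection of a diffusing target has been studied by asymptotic and numerical methods [7], [8]. The closest result is Gal's [9]: in a search game with a small sensor, a mobile hider survives twice as long as an immobile one. That hider is an adversary who relocates across the whole region, whereas our targets are passive and almost at rest. We borrow Gal's random lanes for one of our subroutines. Space-filling curves were proposed for robotic search in [10]. The logarithm in our upper bound is akin to the critical case of the array-numbering problem of Mitchison and Durbin [11]. We know of no earlier determination of the threshold between the two kinds of search.

Our results concern small sensors, slow diffusion and a fixed team, with detection counted as service. They depend on the parameter
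$$\theta_r=\sqrt{\frac{D}{2mvr}}\;\log\frac{A}{r^2},$$
where $A$ is the area of the environment. The contributions are as follows.

1) We prove lower bounds for all policies, including adaptive and randomized ones. The main tool is a multiscale inequality showing that search loses efficiency at every scale between the sensor and the environment.

2) We give policies that combine with these bounds to locate the threshold. The static optimum is attained if and only if $\theta_r\to0$, and it doubles if and only if $\theta_r\to\infty$.

3) For one uniformly placed target and the time of one exhaustive sweep, let $\theta_r\to\theta$. The least miss probability is of order $\theta$ for $\theta\le1$. For $\theta\ge1$ it lies below $e^{-1}$ by an amount of order $\theta^{-2}$.

4) We show that regions of dominance, which are optimal for motionless targets, can lose a factor arbitrarily close to two. Sweeps with long lanes lose their entire advantage once $D/r^2\to\infty$.

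Section II formulates the problem. Section III proves the lower bounds, and Section IV constructs the policies. Section V treats regions of dominance and long lanes, and Section VI concludes.

## II. Problem Formulation and Previous Results

Let $\mathcal Q\subset\mathbb R^2$ be compact and convex, with area $A>0$. Targets appear as a Poisson process of intensity $\lambda\varphi(x)\,dx\,dt$, where $\varphi$ is a continuous, strictly positive probability density on $\mathcal Q$. They move as independent Brownian motions with generator $D\Delta$, reflected normally at $\partial\mathcal Q$.

There are $m$ agents of speed at most $v$. A target is detected and removed when it first comes within distance $r$ of an agent. For $D=0$ this is the Detection DTRP of [1]. A policy may use the problem data, all past detections and independent randomness. We may let agents leave $\mathcal Q$, since projecting a path onto $\mathcal Q$ increases neither its speed nor its distance to a target.

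If $T_j$ is the waiting time of target $j$, the system time of a policy $\pi$ is
$$\overline T_\pi=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathrm E\sum_{j\text{ born in }[0,t]}T_j ,$$
and $\overline T_{\rm opt}=\inf_\pi\overline T_\pi$. Spatial bias is allowed. The team sweeps area at rate $\sigma=2mvr$. Put
$$T_0=\frac1{2\sigma}\Big(\int_{\mathcal Q}\sqrt{\varphi}\Big)^2 .$$
For motionless targets, [1] shows that $T_0$ is an asymptotic lower bound as $r\to0$. For piecewise uniform densities it is attained by the Biased Tile Sweep policy, with each agent working in its own region of dominance. Our proofs do not use these results.

We also consider a single target that starts uniformly in $\mathcal Q$. Let $M_{\rm opt}$ be the infimum, over all searches, of the probability that it is undetected at time $A/\sigma$.

**Standing assumptions.** The data $\mathcal Q,\varphi,m,v,\lambda$ are fixed. We let $r\to0$ with $D=D(r)>0$ and $D/\sigma\to0$. Except in Theorem 11, we assume $\theta_r\to\theta\in[0,\infty]$.

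We fix a function $L=L(r)\to\infty$ with $L\le\log(1/r)$ and $L^4D/\sigma\to0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Terms $o(1)$ may depend on the fixed data. When $\theta=0$, entries of a maximum that contain a negative power of $\theta$ are omitted.

## III. Lower Bounds on the Optimal System Time

**Theorem 1.** *Under the standing assumptions,*
$$\liminf_{r\to0}\frac{\overline T_{\rm opt}}{T_0}\ge\max\{1+c\min(\theta,1)^2,\ 2-C\theta^{-c}\},\tag{1}$$
$$\liminf_{r\to0}M_{\rm opt}\ge\max\{c\min(\theta,1),\ e^{-1}-C\theta^{-2}\}.\tag{2}$$

We first treat a relaxed problem in which the sensor may jump and change shape.

### A. Search by discrete looks

Let $X$ be Brownian motion with generator $\Delta$ on the unit two-dimensional torus, started uniformly. Let $P_t$ be its semigroup, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm.

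At each time $t_i=ih$, $1\le i\le N$, the searcher looks at a measurable set $E_i$ of area at most $\alpha$. Look $i$ is a *hit* if $X_{t_i}\in E_i$. Define
$$w=\sum_i|E_i|,\qquad s=\Pr[\text{no hit}],\qquad \varepsilon=\frac h\alpha,\qquad\vartheta=\sqrt\varepsilon\,\log\frac1\alpha .$$

**Proposition 2.** *If $\varepsilon\le1$ and $\alpha\le1/16$, then $s\ge F_\vartheta(w)$, where*
$$F_\vartheta(w)=\max\Big\{0,\ 1-w,\ \frac{1+c\min(\vartheta,1)-w}{2},\ e^{-w}-\frac{Ce^{Cw}}{\vartheta^{2}}\Big\}.$$

The first two entries are immediate. To prepare for the others, consider arbitrary functions $0\le f_i\le\mathbf 1_{E_i}$. For a time interval $I$, put
$$f_I=\sum_{t_i\in I}f_i,\qquad G_I=P_{|I|}f_I,\qquad Z_I=\sum_{t_i\in I}f_i(X_{t_i}).$$
Let $Z=Z_{\mathbb R}$, $\mu=\mathrm EZ$ and $t_{ij}=|t_i-t_j|$.

For a function $Y$ of intervals, write
$$\langle Y\rangle_a=\frac1a\int_{\mathbb R}Y([t,t+a))\,dt .$$
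This is the mean of $\sum_IY(I)$ over a uniformly shifted partition of time into intervals of length $a$. Denoting the halves of an interval by $I',I''$, define
$$\Phi(a)=\langle\|G_I\|^2\rangle_a=\sum_{i,j}(1-t_{ij}/a)_+\,(f_i,P_{2a}f_j),$$
$$\Gamma(a)=a\langle\|\nabla G_I\|^2\rangle_a,\qquad\Omega(a)=\langle(G_{I'},G_{I''})\rangle_{2a},\qquad\Lambda=\Gamma+\Omega,$$
$$\Xi(a)=\sum_{i\ne j}(1-t_{ij}/a)_+\,(f_i,P_{t_{ij}}f_j),\qquad\Psi(a)=\sum_{l\ge0}2^{-l}\Phi(2^{-l}a).$$

Informally, $\Phi(a)$ is the strength of the imprint that a stretch of search of length $a$ leaves on the target density. The loss $\Lambda(a)$ has two parts: blurring of the imprint's edges, and overlap between consecutive imprints. **Integrals of functions of the scale are taken against $da/a$**, and we omit this measure from the notation.

If $I$ has length $2a$, then $G_I=P_a(G_{I'}+G_{I''})$. Since $\|g\|^2-2a\|\nabla g\|^2\le\|P_ag\|^2\le\|g\|^2$,
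$$\Phi(a)+2\Omega(a)-4\Gamma(a)\le\Phi(2a)\le2\Phi(a).\tag{3}$$

The planar heat kernel satisfies $k_a\le(b/a)k_b$ for $a\le b$, and $a|\Delta k_a|\le Ck_{2a}$. Both bounds pass to the torus. With $f_i\ge0$ and (3), they give
$$\sum_{t_{ij}\le a}(f_i,P_{4a}f_j)\le4\Phi(a),\qquad\Lambda(a)\le C\Phi(a),\qquad\Phi(b)\le4\Phi(a)\ \text{ for }b\in[a,2a].\tag{4}$$

Finally, $\Phi(a)\to\sum_i\|f_i\|^2$ as $a\to0$. As $a\to\infty$, we have $\Phi(a)\to\mu^2$ and $\Lambda(a)\to0$.

### B. A multiscale inequality

For $R\ge1$, let $V(a,R)$ be the average of $\langle\|G_I(\cdot+y)-G_I\|^2\rangle_a$ over $y\in[-R\sqrt a,R\sqrt a]^2$. A gradient estimate gives $V\le CR^2\Gamma$. The next lemma uses positivity to replace $R^2$ by $R$, and this improvement determines the power of the logarithm in the threshold.

**Lemma 3.** *For $0<a<b$ and $R\ge1$,*
$$\int_a^bV(\cdot,R)\le CR\int_a^{4R^2b}\Lambda .\tag{5}$$
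*If also $h\le a<b\le1/(4R^2)$, then*
$$\int_a^b\Phi\le\frac{\mu}{2\varepsilon R^2}\log\frac ba+CR\int_a^{4R^2b}\Lambda.\tag{6}$$

*Proof.* Fix $y\in\mathbb R^2$. For a continuous function $g\ge0$, define
$$g^\downarrow(x)=g(x)-\min_{0\le t\le1}g(x+ty),\qquad g^*(x)=\max_{0\le t\le1}g(x+ty).$$
Let $I$ have length $2u$. Write $G,G',G''$ for $G_I,G_{I'},G_{I''}$, and put
$$\chi=|G-\max(G',G'')|+\min(G',G'').$$
We claim that
$$(G')^\downarrow+(G'')^\downarrow\le G^\downarrow+3\chi^*.\tag{7}$$

Fix $x$ and assume, by symmetry, that $G'(x)\ge G''(x)$. Then $(G'')^\downarrow(x)\le G''(x)\le\chi^*(x)$. There are two cases.

- If $G'\ge G''$ on the whole segment $[x,x+y]$, then $|G-G'|\le\chi^*(x)$ there. Hence $(G')^\downarrow(x)\le G^\downarrow(x)+2\chi^*(x)$.
- Otherwise $G'=G''$ at some point $x'$ of the segment, and $G(x')\le\chi(x')$. Hence $(G')^\downarrow(x)\le G'(x)\le G(x)+\chi^*(x)\le G^\downarrow(x)+2\chi^*(x)$.

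This proves (7).

Next, $\chi\le|(P_u-1)(G'+G'')|+2\sqrt{G'G''}$, and almost everywhere $|\nabla\chi|\le|\nabla G|+|\nabla G'|+|\nabla G''|$. Since $\|(P_u-1)g\|^2\le u\|\nabla g\|^2$, we obtain
$$\langle\|\chi\|^2+u\|\nabla\chi\|^2\rangle_{2u}\le C\Lambda(u).$$
Integrating the derivative of $\chi^2$ along segments gives $\|\chi^*\|^2\le\|\chi\|^2+2|y|\,\|\chi\|\,\|\nabla\chi\|$. Set $d(u)=\langle\|G_I^\downarrow\|^2\rangle_u^{1/2}$. By (7) and Minkowski's inequality,
$$d(u)\le d(2u)+C\big[(1+|y|/\sqrt u)\,\Lambda(u)\big]^{1/2}.$$

Now suppose $|y|^2\le2R^2u$, and choose the integer $n$ with $2R^2<2^n\le4R^2$. The bound $\|g^\downarrow\|\le|y|\,\|\nabla g\|$ gives $d(2^nu)^2\le\Gamma(2^nu)$. Iterating and applying Cauchy–Schwarz,
$$d(u)^2\le C\Big(\sum_{l=0}^n2^{(n-l)/4}\Lambda(2^lu)^{1/2}\Big)^2\le CR\sum_{l=0}^n2^{-l/4}\Lambda(2^lu).$$
The positive part of $G_I-G_I(\cdot+y)$ is at most $G_I^\downarrow$. After a translation, the negative part is bounded in the same way using $-y$. Thus the last expression also bounds $V(u,R)$. Integration in $u$ proves (5).

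For (6), let $h\le u\le1/(4R^2)$. Average the identity
$$\|G_I\|^2=(G_I,G_I(\cdot+y))+\tfrac12\|G_I(\cdot+y)-G_I\|^2$$
over $y\in[-R\sqrt u,R\sqrt u]^2$, as in the usual proof of Nash's inequality. This square embeds in the torus, so the first term averages to at most $(\int G_I)^2/(4R^2u)$. An interval of length $u$ contains at most $2u/h$ looks, so $\int G_I\le2u/\varepsilon$. Also $\langle\int G_I\rangle_u=\mu$. Therefore $\Phi(u)\le\mu/(2\varepsilon R^2)+V(u,R)/2$, and (6) follows from (5). ∎

By (6), keeping an imprint through many scales incurs a large total loss. We next bound the loss that is available.

**Lemma 4.** *For $0<a<b$,*
$$\int_a^b\Lambda\le C\big(\Phi(a)+\Phi(b)+\Xi(2b)\big).\tag{8}$$
*Moreover,*
$$\int_0^\infty\Lambda\le C\operatorname{Var}Z+\Big(\mu^2-\sum_i\|f_i\|^2\Big)_+.\tag{9}$$

*Proof.* For $\xi\in\mathbb Z^2$, put $\kappa=4\pi^2|\xi|^2$ and $B_\xi(u)=\langle|\hat f_I(\xi)|^2\rangle_u$. With $x=\kappa u$, Parseval's identity gives
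$$\Gamma(u)=\sum_\xi xe^{-2x}B_\xi(u),\qquad V(u,R)\ge c\sum_\xi\min(1,R^2x)\,e^{-2x}B_\xi(u).$$
Define $\Theta(u)=\sum_\xi x^2e^{-x}B_\xi(u)$. Since $x\le R^{-2}\min(1,R^2x)+R^2x^2$, we have $\Gamma\le CR^{-2}V+R^2\Theta$. By (5),
$$\int_a^b\Gamma\le\frac CR\int_a^{4R^2b}\Lambda+R^2\int_a^b\Theta .$$
Integrating the left inequality of (3) gives
$$\int_a^b\Lambda\le3\int_a^b\Gamma+\frac12\Big(\int_b^{2b}\Phi-\int_a^{2a}\Phi\Big).$$
Choose an absolute constant $R$ with $3C/R\le1/2$. Combining the two bounds and absorbing,
$$\int_a^b\Lambda\le C\int_a^b\Theta+\int_b^{4R^2b}\Lambda+\int_b^{2b}\Phi-\int_a^{2a}\Phi.\tag{10}$$

To evaluate $\int\Theta$, we use Pólya's representation of the exponential as a mixture of triangular kernels. For $\kappa>0$ and $t\ge0$,
$$K_a(t):=\int_a^\infty\kappa^2e^{-\kappa u}(u-t)_+\,du=\begin{cases}e^{-\kappa t},&t\ge a,\\ e^{-\kappa a}\,(1+\kappa(a-t)),&t<a.\end{cases}$$
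Set $K_a=1$ when $\kappa=0$. Then
$$\int_a^b\Theta=\sum_\xi\sum_{i,j}\hat f_i(\xi)\overline{\hat f_j(\xi)}\,\big(K_a(t_{ij})-K_b(t_{ij})\big).$$
As $a\to0$ and $b\to\infty$, this converges to $\operatorname{Var}Z$. Thus (10) implies (9).

For fixed $a$ and $b$, pairs with $t_{ij}\ge b$ contribute zero. The $K_a$ terms with $a\le t_{ij}<b$ sum to at most $2\Xi(2b)$. For $t<a$, the multiplier $K_a(t)$ represents the operator $(1-(a-t)\Delta)P_a$, whose kernel is at most $Ck_{4a}$ in absolute value. By (4), these terms contribute at most $C\Phi(a)$. The $K_b$ terms with $t_{ij}<b$ likewise contribute at most $C\Phi(b)$. The other positive terms of (10) are at most $C\Phi(b)$, again by (4). This proves (8). ∎

### C. From imprints to miss probabilities

A weak imprint at a single scale is enough to force Koopman's formula.

**Lemma 5.** *Suppose the $f_i$ are indicator functions. Then for every $a>0$,*
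$$\Pr[Z=0]\ge e^{-\mu}\big(1+\langle\mathrm E(Z_I-1)_+\rangle_a\big)-C\Psi(a).$$

*Proof.* Partition time into intervals of length $a$. Condition on the positions, at their endpoints, of the lift of $X$ to the plane. The intervals are then independent. Let $\pi_I$ be the conditional probability that $Z_I\ge1$. Since $0\le e^{-x}-(1-x)\le x^2/2$ on $[0,1]$, Jensen's inequality gives
$$\Pr[Z=0]=\mathrm E\prod_I(1-\pi_I)\ge\exp\Big(-\sum_I\mathrm E\pi_I\Big)-\frac12\sum_I\mathrm E\pi_I^2 .$$
Here $\sum_I\mathrm E\pi_I=\mu-\sum_I\mathrm E(Z_I-1)_+$. After averaging over the shift of the partition, it remains to prove $\langle\mathrm E\pi_I^2\rangle_a\le C\Psi(a)$.

Bound $\pi_I$ by the conditional mean of $Z_I$. Compute the square of this mean with two conditionally independent bridges $X,X'$. Let $t_i,t_j$ have relative positions $u,u'\in[0,1]$ in $I$. Then $X'_{t_j}-X_{t_i}$ is independent of the uniform point $X_{t_i}$, and is distributed as a Brownian increment over time
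$$\tau_{ij}=a\big[(u-u')^2+u(1-u)+u'(1-u')\big]=a(u+u'-2uu').$$
Hence $\mathrm E\pi_I^2\le\sum_{t_i,t_j\in I}(f_i,P_{\tau_{ij}}f_j)$.

We have $t_{ij}\le\tau_{ij}\le a$ and $\tau_{ij}\ge a\min(u,1-u)$. Put $b=2^{-l}a$. Under a uniform shift, a given pair shares an interval and has $\tau_{ij}\in(b/2,b]$ with probability at most $2^{1-l}$. When this happens, $t_{ij}\le b$ and $k_{\tau_{ij}}\le8k_{4b}$. Summing over pairs by (4), and then over $l\ge0$, completes the proof. ∎

*Proof of Proposition 2.* Let $\rho_i(x)$ be the probability of no hit before look $i$, given $X_{t_i}=x$. Decomposing by the first hit,
$$\sum_{j<i}P_{t_{ij}}(\rho_j\mathbf 1_{E_j})=1-\rho_i,\qquad\sum_{t_j<t}P_{t-t_j}(\rho_j\mathbf 1_{E_j})\le1\ \text{ for all }t.\tag{11}$$

*The third entry.* Take $f_i=\rho_i\mathbf 1_{E_i}$, so that $\mu=1-s$. Put
$$\beta=\sum_i(1-\rho_i,f_i)\le w-\mu,\qquad\delta=2s+w-1\ge s+\beta .$$
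Then $\sum_i\|f_i\|^2=\mu-\beta$, and (11) gives $\mathrm EZ^2=\mu+\beta$. Thus $\operatorname{Var}Z\le\delta$, and (9) gives $\int_0^\infty\Lambda\le C\delta$.

Integrating (3) from scale zero shows that the average of $\Phi$ over any octave $[b,2b]$ is at least $\mu-\beta-C\delta\ge1-C\delta$. The range $[h,\varepsilon/4]$ contains at least $c\log(1/\alpha)$ consecutive octaves. Applying (6) to them with $R=\varepsilon^{-1/2}$ yields
$$1-C\delta\le\tfrac12+C\delta/\vartheta .$$
Therefore $\delta\ge c\min(\vartheta,1)$, as required.

*The fourth entry.* Let $\eta=e^{-w}$, and now take $f_i$ to be the indicator of $E_i\cap\{\rho_i\ge\eta\}$. The first hit falls in a discarded part with probability at most $\eta(w-\mu)$. Also $e^{-\mu}\ge e^{-w}+\eta(w-\mu)$. Hence
$$e^{-w}-s\le g:=e^{-\mu}-\Pr[Z=0],$$
and we may assume $g>0$. In the rest of this proof, $K$ denotes a quantity of the form $Ce^{Cw}$.

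The variable $(Z_I-1)_+$ counts the retained hits in $I$ that follow another retained hit in $I$. Count only the cases in which the earlier one is the first hit of the original search. The Markov property gives
$$\mathrm E(Z_I-1)_+\ge\sum_{t_j<t_i\text{ in }I}(\rho_jf_j,P_{t_{ij}}f_i).$$
So $\langle\mathrm E(Z_I-1)_+\rangle_a\ge\eta\,\Xi(a)/2$, and Lemma 5 implies
$$g+\tfrac12\eta^2\,\Xi(a)\le C\Psi(a)\quad\text{for all }a.\tag{12}$$
Since $\Phi\le\Psi$ and $\Psi(2b)\le2\Psi(b)$, inequalities (8) and (12) give
$$\int_a^b\Lambda\le K\big(\Psi(a)+\Psi(b)\big).\tag{13}$$

Apply (11) at time $|I|$ after the end of $I$. Using $f_j\le\rho_j\mathbf 1_{E_j}/\eta$ and the kernel comparison, we get $G_I\le2/\eta$. Consequently $\Psi\le U_0:=4(1+w)/\eta$ at every scale.

We now halve this bound repeatedly. Put
$$U_j=2^{-j}U_0,\qquad R_j=(2^{j+3}/\varepsilon)^{1/2},\qquad\ell_j=K_1R_j,$$
where $K_1\ge4$ will have the form $Ce^{Cw}$. Then $e^{\ell_j}\ge4R_j^2$. Suppose that
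$$h\le a<b\le\varepsilon,\qquad\Psi(a),\Psi(b)\le U_j,\qquad\log(b/a)\ge6\ell_j .$$
Take any subinterval of $[a,b]$ of logarithmic length $3\ell_j$, and let $J$ be its logarithmic middle third.

If $2^l\le e^{\ell_j}$, then (6) and (13) bound the average of $\Phi$ over $2^{-l}J$ by
$$\frac{U_j}{16}+\frac{CR_jKU_j}{\ell_j}\le\frac{U_j}8,$$
provided $K_1$ is large enough. The terms of $\Psi$ with $2^l>e^{\ell_j}$ sum to at most $2e^{-\ell_j}U_0\le U_j/16$. So the average of $\Psi$ over $J$ is less than $U_{j+1}$. Applying this at both ends of $[a,b]$ gives a new pair of scales with $\Psi\le U_{j+1}$, and reduces $\log(b/a)$ by at most $6\ell_j$.

Start from $a=h$ and $b=\varepsilon$. When the iteration stops, at some index $j$,
$$\log(1/\alpha)\le6\sum_{i\le j}\ell_i\le CK_12^{j/2}\varepsilon^{-1/2}.$$
Thus $2^{-j}\le K\vartheta^{-2}$, and (12) gives $g\le CU_j\le K\vartheta^{-2}$. ∎

### D. From looks to moving agents

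**Lemma 6.** *Fix $H>0$ and a closed square $S$ in the interior of $\mathcal Q$. Fix paths of the agents, and start a target uniformly in $S$ at time $t$. For $u\le H/\sigma$, let $w$ be $2vr/|S|$ times the total time that the agents spend in $S$ during $[t,t+u]$. The target is undetected at time $t+u$ with probability at least $F_\theta(w)-o(1)$, uniformly in the paths, $t$ and $u$.*

*Proof.* Since $DH/\sigma\to0$, the target stays in $S$, farther than $2Lr$ from $\partial S$, with probability $1-o(1)$. We may therefore couple it with a stationary Brownian motion on the torus obtained from $S$.

Divide time into slots of length $\tau=Lr/v$. On the event above, only an agent that stays in $S$ throughout a slot can detect the target in that slot. Let $E_i$ be the union of the $r(1+1/L)$-neighborhoods of the paths of these agents in slot $i$. Look at $E_i$ at the start of the slot. The $\varrho$-neighborhood of a curve of length $l$ has area at most $2\varrho l+\pi\varrho^2$. So each agent contributes area at most $(1+C/L)\,2vr\tau$.

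Let $\zeta$ be the target's largest displacement during a slot. It is independent of the position at the start of the slot. A detection without a hit requires that $\zeta>r/L$ and that this position lie within $r+\zeta$ of an agent's path. That neighborhood then has area at most $CL^3\zeta^2$. Since $\mathrm E\zeta^2\le CD\tau$, these exceptions have total probability $O(L^3D/\sigma)=o(1)$.

Rescale to the unit torus. We obtain the discrete problem with
$$h=D\tau/|S|,\qquad\alpha=(1+C/L)\,\sigma\tau/|S|,$$
and total effort at most $w+o(1)$. Here $\varepsilon\sim D/\sigma$ and $\log(1/\alpha)\sim\log(A/r^2)$, so $\vartheta\to\theta$. The function $F_\vartheta$ is nonincreasing and $w\le H/|S|$, so Proposition 2 gives the claim. ∎

*Proof of Theorem 1.* By the Mecke formula [12, Thm. 4.1], the mean waiting time equals that of one extra target inserted into the process. Until this target is detected, the agents move as they would have without it. We may thus condition on agent paths that do not depend on its birth or its motion.

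Take finitely many disjoint closed squares $S_j$ in the interior of $\mathcal Q$, and let $\varphi_j=\min_{S_j}\varphi$. Let $F$ be any convex, nonincreasing, continuous function with $0\le F\le F_\theta$. Define $x_j$ so that $mtx_j$ is the expected total time that the agents spend in $S_j$ during $[0,t+H/\sigma]$. Then $\sum_jx_j\le1+H/(\sigma t)$.

For a birth time uniform on $[0,t]$ and $u=y/\sigma$, the effort in Lemma 6 has mean at most $yx_j/|S_j|$. Jensen's inequality, followed by $t\to\infty$, gives for every policy
$$\sigma\overline T_\pi\ge\min_{x_j\ge0,\ \sum x_j\le1}\ \sum_j\varphi_j|S_j|\int_0^HF\Big(\frac{yx_j}{|S_j|}\Big)dy-o(1).$$

Let $r\to0$ and then $H\to\infty$. The functions being minimized are continuous on a compact set and increase with $H$. Their minima therefore converge to
$$\int_0^\infty F(w)\,dw\cdot\min_x\sum_j\frac{\varphi_j|S_j|^2}{x_j}=\int_0^\infty F(w)\,dw\cdot\Big(\sum_j|S_j|\sqrt{\varphi_j}\Big)^2 .$$
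Refining the squares yields
$$\liminf\overline T_{\rm opt}/T_0\ge2\int_0^\infty F(w)\,dw.\tag{14}$$

Write $c_\theta=c\min(\theta,1)$. The choice $F(w)=\max\{0,1-w,(1+c_\theta-w)/2\}$ has integral $(1+c_\theta^2)/2$. We may also choose $F(w)=(e^{-w}-C\theta^{-c})_+$, as is seen by treating $w\le c\log\theta$ and $w>c\log\theta$ separately. Its integral is at least $1-C\theta^{-c/2}$. This proves (1).

For (2), the efforts $w_j$ spent in the squares by time $A/\sigma$ satisfy $\sum_j|S_j|w_j\le A$. Both $(1+c_\theta-w)/2$ and $e^{-1}(2-w)-C\theta^{-2}$ are affine minorants of $F_\theta$. For the second one, only $w\le2$ needs checking. Average Lemma 6 over the squares, and let the squares exhaust $\mathcal Q$. ∎

## IV. Algorithms and Policies

We first give two subroutines for searching a square, and then schedule them over the environment.

Call a pair $(w,q)$ *attainable* if the following holds for every square $S$, every $\gamma>0$ and all small $r$. There is a randomized open-loop motion of the team, called a *pass*, with deterministic duration at most $(1+\gamma)w|S|/\sigma$. It detects a freely diffusing target with probability at least $q-\gamma$, wherever in $S$ the target is when the pass begins. Travel to the starting positions takes bounded time, which is negligible here.

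### RANDOM-LANES

This subroutine follows Gal [9]. A *random lane* in a rectangle is a horizontal crossing at speed $v$, made at a predetermined time and at a uniformly random height.

Fix a continuous target path in the rectangle that stays at least $r$ from its top and bottom. At some instant that does not depend on the height of the lane, agent and target have the same abscissa. The lane therefore detects the target with probability at least $2r$ divided by the height of the rectangle.

For a square of side $b$ and a large fixed integer $n$, proceed as follows.

- Cut the square into $n$ equal horizontal strips, and enlarge each about its center by the factor $1+1/n$.
- In each enlarged strip run $\lceil wb/(2rn)\rceil$ independent random lanes. The agents share them equally, and each agent alternates direction.

**Proposition 7.** *For every $w>0$ and $\theta\in[0,\infty]$, the pair $(w,1-e^{-w})$ is attainable.*

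*Proof.* Allot time $(1+1/n)^2b/v$ to each lane, including the change of height. The total duration is $(1+1/n)^2wb^2/\sigma+O(1)$. With probability $1-o(1)$, the target stays in its enlarged strip, at least $r$ from the boundary. It is then missed with probability at most $\exp(-w/(1+1/n))$. Take $n$ large. ∎

### NESTED-SWEEP

This subroutine has a coverage parameter $p\in(0,1]$. Fix a large integer $n$ and define $B$ by $(1-2^{-n})B=b$, where $b$ is the side of $S$.

- Take the square of side $B$ with the same lower left corner as $S$. Translate it by $-U$, where $U$ is uniform on $[0,2^{-n}B]^2$.
- Divide it dyadically into *cells* of side $b_0\in[Lr/p,\,2Lr/p)$.
- Visit the cells in the order of the Hilbert curve, with the whole team moving together.
- In each cell, run horizontal lanes with spacing $2r(1-1/L)/p$ and an independent uniform offset. Include all lanes within $r$ of the cell, and share them among the agents.

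Consecutive cells are adjacent, so each cell can be allotted a fixed time $\tau_0=(1+O(1/L))\,pb_0^2/\sigma$. Every dyadic square is completed in one uninterrupted interval. A smaller $p$ makes the team advance faster, which leaves targets less time to cross into squares already visited.

**Proposition 8.** *If $\theta<\infty$, the pair $(p,\ p-C\theta p^{5/2})$ is attainable for every $p\in(0,1]$.*

*Proof.* The duration is $(1+o(1))pB^2/\sigma$, which is as required for large $n$.

In coordinates attached to the translated square, the target starts uniformly in a subsquare $Y$ of side $2^{-n}B$. Let $\mathcal N$ count the cells inside $Y$ such that the target is in the cell at the start of its slot and moves less than $r/L$ during the slot.

A displacement of $r/L$ in one slot has probability $O(L^4D/\sigma)=o(1)$. The target moves $o(1)$ during the whole pass. Its density is therefore $(1-o(1))/|Y|$ on compact subsets of the interior of $Y$, uniformly in time. Hence $\mathrm E\mathcal N\ge1-o(1)$.

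Given $U$ and the target path, each counted cell yields a detection with probability at least $p$, independently of the others. The detection probability is thus at least
$$\mathrm E\big[1-(1-p)^{\mathcal N}\big]\ge p\,\mathrm E\mathcal N-\tfrac12p^2\,\mathrm E[\mathcal N(\mathcal N-1)].\tag{15}$$

Consider two cells whose smallest common dyadic square has side $b_l=2^lb_0$. Their slots start at most $4^l\tau_0$ apart. Put $\delta_l^2=D4^l\tau_0\le2p(D/\sigma)b_l^2$. The density of the displacement $z$ between these two times is at most
$$C|z|^{-2}\exp\big(-|z|^2/(8\delta_l^2)\big).$$
In a square of side $b_{l-1}$, the points that leave it under translation by $z$ have area at most $2|z|b_{l-1}$. The target density never exceeds $1/|Y|$. Integrating in $z$, the pairs of this level whose earlier cell lies in a given dyadic square of side $b_{l-1}$ contribute at most
$$\frac{C\delta_lb_l}{|Y|}\le C\sqrt{pD/\sigma}\ \frac{b_{l-1}^2}{|Y|}$$
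to $\mathrm E[\mathcal N(\mathcal N-1)]$.

When $b_{l-1}\le2^{-n}B$, the squares that meet $Y$ have total area at most $4|Y|$. Each such level therefore contributes at most $C\sqrt{pD/\sigma}$. The at most $n$ higher levels contribute $o(1)$. For small $r$ there are at most $\log(A/r^2)$ levels, so
$$\mathrm E[\mathcal N(\mathcal N-1)]\le C\theta\sqrt p+o(1).$$
Substitution in (15) completes the proof. ∎

### The Randomized Tile Pass (RTP) Policy

The schedule is that of the Biased Tile Sweep of [1], with passes in place of sweeps. Cover $\mathcal Q$ by the grid squares $\mathcal Q_j$ of side $b$ that meet it, and let $\varphi_j=\max_{\mathcal Q_j\cap\mathcal Q}\varphi$. Divide $\mathcal Q_j$ into $n_j$ congruent square tiles. The perfect squares $n_j$ depend on a large parameter $n$, with $n_j\sqrt{\varphi_j}/n\to1$.

Given an attainable pair $(w,q)$ and small $\gamma,\gamma'>0$, repeat the following phase on a fixed timetable, with fresh randomness each time.

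1. For each $j$, make one pass on the next tile of $\mathcal Q_j$ in cyclic order.
2. Run $\lceil\gamma'/r\rceil$ random lanes in a fixed rectangle that contains $\mathcal Q$ in its interior.

**Proposition 9.** *If $(w,q)$ is attainable and $q>0$, then $\limsup\overline T_{\rm opt}/T_0\le2w/q-w$.*

*Proof.* For $\gamma'$ small enough, each phase can be allotted the time
$$T^{\rm ph}=(1+2\gamma)\frac w\sigma\sum_j\frac{b^2}{n_j}.$$
Whatever the target path, Step 2 detects it with probability bounded below independently of $r$. The number of phases that a target survives thus has a geometric tail, uniformly in $r$ and in its birth. This justifies passing to the limit in the expectations below.

Consider a target born in the interior of $\mathcal Q$ and of a tile of $\mathcal Q_j$. With probability $1-o(1)$ it stays in both interiors for any fixed number of phases. It therefore survives the first $l$ full passes on its tile with probability at most $(1-q+\gamma)^l+o(1)$. These passes start at regular intervals $n_jT^{\rm ph}$. Averaged over its birth time, its mean wait is at most
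$$T^{\rm ph}\Big[n_j\Big(\frac1{q-\gamma}-\frac12\Big)+1+o(1)\Big].$$
Multiply by $\varphi_jb^2$ and sum over $j$. Let $r\to0$, $n\to\infty$, $\gamma\to0$ and $b\to0$, in this order. We obtain
$$\limsup\sigma\overline T_{\rm opt}\le w\Big(\frac1q-\frac12\Big)\Big(\int_{\mathcal Q}\sqrt\varphi\Big)^2,$$
which is the claim. ∎

**Theorem 10.** *Under the standing assumptions,*
$$\limsup_{r\to0}\frac{\overline T_{\rm opt}}{T_0}\le\min\Big\{1+C\theta,\ 2-\frac c{1+\theta^2}\Big\},$$
$$\limsup_{r\to0}M_{\rm opt}\le\min\Big\{C\theta,\ e^{-1}-\frac c{1+\theta^2}\Big\}.$$

*Proof.* We apply Proposition 9 in three ways.

- RANDOM-LANES with $w\to0$ gives the bound $2$ for every $\theta$.
- NESTED-SWEEP with $p=1$ gives $1+C\theta$ for small $\theta$. For other $\theta$ this follows from the bound $2$.
- For finite $\theta$, take $1/p=\lceil C(1+\theta^2)\rceil$ with $C$ large. Then $(p,\,p-p^2/4)$ is attainable, which gives $2/(1-p/4)-p\le2-p/3$.

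For the single target, let $(w,q)$ be attainable with $1/w$ an integer. Choose disjoint squares in the interior of $\mathcal Q$ with total area just below $A/(1+\gamma)$, and make $1/w$ passes on each. This takes time at most $A/\sigma$. Letting $\gamma\to0$ gives $\limsup M_{\rm opt}\le(1-q)^{1/w}$.

RANDOM-LANES with $w=1$ now gives $e^{-1}$, and NESTED-SWEEP with $p=1$ gives $C\theta$. The third choice above gives $\exp(-(q+q^2/2)/p)\le e^{-1-p/32}$. ∎

**Theorem 11.** *Fix $\mathcal Q,\varphi,m,v,\lambda$, and let $r\to0$ with $D/(vr)\to0$. Then*
$$\frac{\overline T_{\rm opt}}{T_0}\to1\iff\frac{D\log^2(1/r)}{mvr}\to0,\qquad\frac{\overline T_{\rm opt}}{T_0}\to2\iff\frac{D\log^2(1/r)}{mvr}\to\infty .$$

*Proof.* The two conditions say that $\theta_r\to0$ and $\theta_r\to\infty$, respectively. Every sequence of radii has a subsequence along which $\theta_r$ converges in $[0,\infty]$. By Theorems 1 and 10, the ratio then tends to $1$ if the limit is $0$ and to $2$ if the limit is $\infty$. Otherwise it stays bounded away from both values. ∎

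## V. Regions of Dominance and Long Lanes

The small-sensor policies of [1] separate the agents and sweep along lanes of macroscopic length. NESTED-SWEEP does neither. Both changes are needed.

**Theorem 12.** *Fix a partition of $\mathcal Q$ into $m$ convex regions, and let $\overline T_{\rm dom}$ be the optimal system time when each agent is confined to its own region. Under the standing assumptions, (1) holds for $\overline T_{\rm dom}$ with $\sqrt m\,\theta$ in place of $\theta$. In particular, if $\theta=m^{-1/4}$, then*
$$\liminf_{r\to0}\overline T_{\rm dom}/\overline T_{\rm opt}\ge2-Cm^{-c}.$$

*Proof.* In the proof of Theorem 1, choose each square in the interior of one region. Only one agent can enter it. In Lemma 6 we may then divide $\alpha$ by $m$, which multiplies the limit of $\vartheta$ by $\sqrt m$. The rest of the proof is unchanged. For $\theta=m^{-1/4}$ this gives $\liminf\overline T_{\rm dom}/T_0\ge2-Cm^{-c}$, while Theorem 10 gives $\limsup\overline T_{\rm opt}/T_0\le1+Cm^{-1/4}$. ∎

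A large team that moves together can thus outpace a diffusion that defeats each of its members separately.

**Theorem 13.** *In addition to the standing assumptions, suppose that $D/r^2\to\infty$. Let the agents move at speed $v$ along polygonal paths with at most $K_0(t+1/r)$ corners in every time interval of length $t$, where $K_0$ is fixed. Then $\liminf\overline T_\pi/T_0\ge2$.*

*Proof.* Choose $u=u(r)\to0$ with $u\ge\sqrt r$ and $Du/r^2\to\infty$. In the proof of Lemma 6, discard the looks within time $2u$ of a corner. There are $O(1/r)$ corners within the horizon. The discarded effort is therefore $O(u)$, and so is the change in the miss probability. Let $f_i$ be the indicators of the remaining looks.

Let $I$ correspond to a real duration $u'\le u$. If $I$ contains a remaining look, every agent moves straight during $I$. Then $f_I$ is at most twice the sum of the indicators of $m$ rectangles of width $4r$ and length $O(u)$. Hence $G_I=O(r/\sqrt{Du'})$.

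At the scale corresponding to $u$, it follows that $\Psi=O(r/\sqrt{Du})=o(1)$. By Lemma 5, Lemma 6 holds for these paths with $e^{-w}$ in place of $F_\theta(w)$. The argument for (14), with $F(w)=e^{-w}$, completes the proof. ∎

The sweep paths of [1], for any fixed tiling, satisfy this hypothesis. Throughout the range $r^2\ll D\ll r/\log^2(1/r)$ they take asymptotically at least twice the optimal time.

## VI. Conclusions

For small sensors and slowly diffusing targets, the parameter $\theta$ decides how much systematic search can gain over random search. Table I summarizes the results.

**Table I.** Optimal performance as $r\to0$ with $D/(vr)\to0$.

| | $\theta=0$ | $0<\theta<\infty$ | $\theta=\infty$ |
|---|---|---|---|
| $\overline T_{\rm opt}/T_0$ | $1$ | bounded away from $1$ and $2$ | $2$ |
| $M_{\rm opt}$ | $0$ | of order $\min(\theta,1)$ | $e^{-1}$ |
| $e^{-1}-M_{\rm opt}$ | $e^{-1}$ | of order $(1+\theta^2)^{-1}$ | $0$ |

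The logarithm has a simple origin. In the plane, sweep rate and diffusivity have the same units. A nested sweep therefore loses the same fraction $\sqrt{D/\sigma}$ at each of about $\log(1/r)$ scales, and the lower bounds show that no other policy avoids this accumulation. Since detection precedes service, the lower bounds also apply when agents must do further work on detected targets.

Several questions remain. We have not shown that $\overline T_{\rm opt}/T_0$ or $M_{\rm opt}$ converges for intermediate $\theta$. For the system time, unlike the miss probability, our upper and lower bounds have different exponents in $\theta$. We also have not treated diffusivities of order $vr$ or larger, where diffusion changes the rate at which a sensor meets targets.
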